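# A Note on the Banach Spaces in Which a Directional Level-Set Condition Characterizes Global Maxima

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hiriart-Urruty and Ledyaev showed that, under a qualification condition, a point maximizes a regular locally Lipschitz function over a closed convex subset of a Hilbert space exactly when no feasible point at the same level has a tangent direction of ascent. We prove this directional characterization, under a weaker qualification condition, for continuous functions on closed connected subsets of any weakly Lindelöf determined Banach space. This covers all separable and all reflexive spaces. Among Banach spaces with a projectional skeleton, the characterization holds *only* in the weakly Lindelöf determined ones. It also fails in $\ell_\infty$, for a linear objective and on a whole interval of levels. For closed convex feasible sets it holds in every Banach space.

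## 1. Characterizing global maxima in weakly Lindelöf determined spaces

Throughout, $X$ is a real Banach space with dual $X^*$, $C\subset X$ is nonempty and closed, and $f:C\to\mathbb R$ is continuous. We fix $\bar x\in C$ and put
$$\alpha:=f(\bar x),\qquad \Lambda:=\{x\in C: f(x)=\alpha\}.$$
The question is whether first-order information on $\Lambda$ decides that $\bar x$ is a global maximum of $f$ on $C$.

Conditions on a level set were introduced by Strekalovsky [16] for convex $f$. Hiriart-Urruty and Ledyaev [11, Theorem 2.1] proved the following. Let $X$ be a Hilbert space, $C$ convex, and $f$ locally Lipschitz and Clarke regular near $C$. Suppose that each $x\in\Lambda$ admits $c\in C$ with $f'(x,c-x)<0$. Then $\bar x$ is a global maximum if and only if
$$\partial f(x)\subset N(C,x)\quad\text{for all }x\in\Lambda. \tag{1}$$
Here $\partial f$ is Clarke's generalized gradient and $N(C,x)$ is the normal cone. Later work treats pseudoconvex objectives (Dutta [8], Hassouni and Jaddar [10]), optimal control (Clarke, Hiriart-Urruty and Ledyaev [6]), Riemannian manifolds (Hosseini [12]), and Pareto maxima by means of coderivatives (Bao and Mordukhovich [2]).

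Condition (1) says that no tangent direction at a point of $\Lambda$ is a direction of ascent. We keep this purely directional requirement, give up convexity of $C$ as well as the Lipschitz and regularity properties of $f$, and ask in which spaces the characterization survives.

For a closed set $S$ and $x\in S$, the *contingent cone* $K(S,x)$ consists of the $v$ such that $x+t_kv_k\in S$ for some $t_k\downarrow0$ and $v_k\to v$. *Clarke's tangent cone* $T(S,x)$ consists of the $v$ such that, whenever $x_k\to x$ in $S$ and $t_k\downarrow 0$, there are $v_k\to v$ with $x_k+t_kv_k\in S$.

We use two facts from [5, Sections 2.1 and 2.4]. The generalized directional derivative $g^\circ(x,v)$ of a locally Lipschitz function is upper semicontinuous in $(x,v)$, and convex and continuous in $v$. If $\delta_S$ is the distance to $S$ and $x\in S$, then $\delta_S^\circ(x,\cdot)$ is nonnegative and its zero set is $T(S,x)$.

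For $v\in K(C,x)$ let
$$f^+(x,v):=\limsup_{\substack{t\downarrow0,\ v'\to v\\ x+tv'\in C}}\frac{f(x+tv')-f(x)}{t}.$$
Let $E:=\{(x,r)\in C\times\mathbb R: r\ge f(x)\}$, where $X\times\mathbb R$ carries the sum norm. The set of *descent directions* at $x$ is
$$D(x):=\{d\in X:(d,-1)\in T(E,(x,f(x)))\}.$$

The space $X$ is *weakly Lindelöf determined* (WLD) if it has a linearly dense subset $\Gamma$ such that
$$\operatorname{supp}s:=\{\gamma\in\Gamma:\langle s,\gamma\rangle\neq0\}$$
is countable for every $s\in X^*$ (see [13]). Separable spaces and Hilbert spaces are clearly WLD. So are all weakly compactly generated spaces [1, 13], in particular all reflexive spaces.

**Theorem 1.1.** *Let $X$ be WLD, $C$ closed and connected, and $f:C\to\mathbb R$ continuous. Assume that*
$$D(x)\ne\emptyset\quad\text{for all }x\in\Lambda. \tag{QC}$$
*Then $\bar x$ is a global maximum of $f$ on $C$ if and only if*
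$$f^+(x,v)\le0\quad\text{for all }x\in\Lambda\text{ and }v\in K(C,x). \tag{2}$$

Section 2 shows that the assumption on $X$ is necessary within a large class of spaces. For Lipschitz objectives the method also gives a version in terms of generalized gradients.

**Corollary 1.2.** *Let $X$ be WLD, $C$ closed and connected, and $f$ locally Lipschitz near $C$. Assume that each $x\in\Lambda$ admits $d\in T(C,x)$ with $f^\circ(x,d)<0$. Then $\bar x$ is a global maximum of $f$ on $C$ if and only if*
$$\min_{s\in\partial f(x)}\langle s,v\rangle\le0\quad\text{for all }x\in\Lambda\text{ and }v\in K(C,x). \tag{3}$$
*If $f$ is regular at the points of $\Lambda$, this is also equivalent to (1), with $N(C,x)$ the polar cone of $K(C,x)$.*

We make three comments before the proofs.

- If $f$ is locally Lipschitz near $C$, then
$$d\in T(C,x),\quad f^\circ(x,d)\le-1\quad\Longrightarrow\quad d\in D(x). \tag{4}$$
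Indeed, let $(x_k,r_k)\to(x,f(x))$ in $E$ and $t_k\downarrow0$, and choose $d_k\to d$ with $x_k+t_kd_k\in C$. Then $f(x_k+t_kd_k)\le r_k-t_k+o(t_k)$. For convex $C$ both tangent cones equal the closed cone generated by $C-x$. So the qualification condition of [11] implies (QC), and Corollary 1.2 contains Theorem 2.1 and Remark 2.2 of [11].

- The closing remark of [11] observes that, on a connected set, $\bar x$ is a global maximum as soon as every point of $\Lambda$ is a *local* maximum. We use connectedness in the same way. The work lies in reaching local maximality from (2).

- In infinite dimensions, (2) at a single point does not give the Fréchet estimate $f(y)\le f(x)+o(\|y-x\|)$. To contradict (2) one needs an ascending sequence whose *directions converge in norm*. This is where the space matters, and part (c) below shows that a bound on the rate of descent cannot supply such a sequence.

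**Example 1.3.** In each case $f(a,b)=b$, the set $C$ is closed and connected, and $\bar x=0$ is not a maximum.

(a) Let $C=\{b=a^2\}\cup(\{0\}\times(-\infty,0])\subset\mathbb R^2$. Then $\Lambda=\{0\}$, condition (2) holds, and $(0,-1)\in K(C,0)$. Thus contingent descent directions are not enough in (QC).

(b) Let $C=\{b\le0\}\cup(\{0\}\times[0,1])\subset\mathbb R^2$. At every $x\in\Lambda$ we have $(0,-1)\in T(C,x)\subset\{b\le0\}$. Thus $T(C,x)$ cannot replace $K(C,x)$ in (2).

(c) Let $(e_n)_{n\ge0}$ be the unit vectors of $\ell_2$. Define $w:[0,1]\to\ell_2$ by $w(0)=0$, $w(2^{-n})=2^{-n}e_n$ and affine interpolation. Put
$$C=\{b\le0\}\cup\{(w(b),b):0\le b\le1\}\subset\ell_2\times\mathbb R .$$
From every point of $C$ there starts a segment in $C$ along which $f$ decreases by at least $1/\sqrt6$ per unit length. However, $w(b)/b$ has no norm cluster point as $b\downarrow0$, so (2) holds.

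We now prepare the proofs. Put
$$A:=\{x\in C:f(x)>\alpha\},\qquad L:=\overline A\setminus A .$$
The set $L$ is closed and contained in $\Lambda$. For $d\in X$ and $\varepsilon>0$, let $G(d,\varepsilon)$ be the set of $z\in L$ for which there are $y\in C$ and $t\in(0,\varepsilon)$ with
$$\|y-z+td\|<\varepsilon t,\qquad f(y)>\alpha+(1-\varepsilon)t .$$
This set is open in $L$, and
$$G(d,\varepsilon)\subset G(d',\varepsilon')\quad\text{whenever }\varepsilon'\ge\varepsilon+\|d-d'\|. \tag{5}$$
If $z\in G(d,\varepsilon)$ for every $\varepsilon>0$, then $-d\in K(C,z)$ and $f^+(z,-d)\ge1$.

The first lemma follows a descent direction from a point of $A$ down to $L$. The technique is familiar from flow invariance [4] and error bounds [7, Lemma 2.5].

**Lemma 1.4.** *If $z\in L$, $d\in D(z)$ and $\varepsilon>0$, then $z\in\overline{G(d,\varepsilon)}$.*

**Proof.** Fix $0<\eta<\min\{\varepsilon,1\}$. Since $d\in D(z)$ and $f$ is continuous, every small enough $\rho>0$ has the following property. For $y\in C$ with $\|y-z\|<\rho$ and for $0<\tau<\rho$, there is $w\in C$ with
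$$\|w-y-\tau d\|\le\eta\tau,\qquad f(w)\le f(y)-(1-\eta)\tau. \tag{6}$$
Fix such a $\rho$. Choose $y_0\in A$ so close to $z$ that $t_0:=(f(y_0)-\alpha)/(1-\eta)$ satisfies $t_0<\varepsilon$ and $\|y_0-z\|+(\|d\|+1)t_0<\rho$. The set
$$W:=\{(y,t)\in\overline A\times[0,\infty):\ \|y-y_0-td\|\le\eta t,\ \ f(y)\le f(y_0)-(1-\eta)t\}$$
is closed and contains $(y_0,0)$. As $f\ge\alpha$ on $\overline A$, every $(y,t)\in W$ satisfies $t\le t_0$, and hence $\|y-z\|<\rho$. Ekeland's principle, applied to the function $-t$ on $W$, gives $(y,t)\in W$ such that
$$t'-t\le\frac{\|y'-y\|+|t'-t|}{\|d\|+3}\quad\text{for all }(y',t')\in W .$$

Suppose $y\in A$. Since $A$ is open in $C$, the point $w$ of (6) lies in $A$ for small $\tau$, and then $(w,t+\tau)\in W$. This yields $\tau\le\tau(\|d\|+2)/(\|d\|+3)$, which is impossible.

So $y\in L$. In particular $y\ne y_0$, whence $t>0$. The pair $y_0,t$ now shows that $y\in G(d,\varepsilon)$. Since $\rho$ is arbitrarily small, the lemma follows. ∎

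The second lemma is the standard construction of projections in WLD spaces (compare [1, 13, 15]), arranged so that prescribed convex sets are preserved. For a nonempty closed convex set $B\subset X$ and $y\in X$, use the Hahn–Banach theorem to fix $s_{y,B}\in X^*$ with
$$\|s_{y,B}\|\le1,\qquad \delta_B(y)\le\langle s_{y,B},y-b\rangle\quad\text{for all }b\in B .$$

**Lemma 1.5.** *Let $X$ be WLD. Let $\mathcal B$ be a family of nonempty closed convex sets, one of which is $\{0\}$. Let $Y\subset X$ be a $\mathbb Q$-linear subspace such that $\operatorname{supp}s_{y,B}\subset Y$ for all $y\in Y$ and $B\in\mathcal B$. Then for each $x\in X$ there is $x'\in\overline Y$ belonging to every $B\in\mathcal B$ that contains $x$.*

**Proof.** Let $Z$ be the intersection of the kernels of the $s_{y,B}$, for $y\in Y$ and $B\in\mathcal B$. Using $s_{y,\{0\}}$ we get $\|y\|\le\|y+z\|$ for $y\in Y$ and $z\in Z$. The same then holds for $y\in\overline Y$, so the subspace $\overline Y+Z$ is closed. Each element of $\Gamma$ lies in $Y$ or in $Z$. Hence $\overline Y+Z=X$.

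Write $x=x'+z$ with $x'\in\overline Y$ and $z\in Z$. If $x\in B\in\mathcal B$, then for all $y\in Y$,
$$\delta_B(y)\le\langle s_{y,B},y-x\rangle=\langle s_{y,B},y-x'\rangle\le\|y-x'\| .$$
Letting $y\to x'$ gives $x'\in B$. ∎

The main step says that at a generic point of $L$, if there are descent directions, then one of them can be reversed. No continuity or measurability of a choice of descent directions is assumed.

**Proposition 1.6.** *Let $X$ be WLD and $L\neq\emptyset$. Let $p:L\times X\to[0,\infty)$ be upper semicontinuous, and convex and continuous in its second variable. Suppose that $p(z,d)=0$ implies $d\in D(z)$. Then all $z$ in a residual subset of $L$ have the following property: if $p(z,\cdot)$ has a zero, then it has a zero $d$ such that*
$$-d\in K(C,z),\qquad f^+(z,-d)\ge1 .$$

**Proof.** We use the Banach–Mazur game, in which two players alternately choose nonempty open subsets $V_1\supset U_1\supset V_2\supset U_2\supset\cdots$ of $L$. A set is residual if the second player has a strategy forcing $\bigcap_nU_n$ into it [14, Theorem 8.33].

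For $U\subset L$ and an integer $k\ge1$, the set
$$B(U,k):=\{d\in X:p(u,d)\le1/k\text{ for all }u\in U\}$$
is closed and convex. The second player builds, along with the $U_n$, countable $\mathbb Q$-linear subspaces $\{0\}=Y_0\subset Y_1\subset\cdots$ of $X$. Once $Y_m$ is defined, he lists as $(N_{m,j})_{j\ge1}$ the boundaries in $L$ of the open sets $G(y,1/k)$, for $y\in Y_m$ and $k\ge1$. These boundaries are closed and nowhere dense in $L$.

Given $V_n$, he chooses a nonempty open set $U_n$ of diameter less than $1/n$, with $\overline{U_n}\subset V_n$, that misses $N_{m,j}$ for all $m<n$ and $j\le n$. Let $\mathcal B_n$ consist of $\{0\}$ and the nonempty sets $B(U_m,k)$ with $m\le n$ and $k\ge1$. He takes for $Y_n$ the $\mathbb Q$-linear span of $Y_{n-1}$ and of the sets $\operatorname{supp}s_{y,B}$, for $y\in Y_{n-1}$ and $B\in\mathcal B_n$. This span is countable.

Consider any play following this strategy. By completeness, $\bigcap_nU_n$ is a single point $z$. The unions $Y:=\bigcup_nY_n$ and $\mathcal B:=\bigcup_n\mathcal B_n$ satisfy the assumptions of Lemma 1.5. Suppose that $p(z,d_0)=0$.

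*Claim 1: $p(z,d)=0$ for some $d\in\overline Y$.* Let $d$ be the point that Lemma 1.5 associates with $d_0$. For each $k$, upper semicontinuity gives an $n$ with $d_0\in B(U_n,k)$. Then $d\in B(U_n,k)$, so $p(z,d)\le1/k$.

*Claim 2: $z\in G(d,2/k)$ for every $k$.* Choose $y\in Y$ with $\|y-d\|\le1/(2k)$. Since $d\in D(z)$, Lemma 1.4 and (5) give
$$z\in\overline{G(d,1/(2k))}\subset\overline{G(y,1/k)} .$$
The strategy keeps $z$ off the boundary of $G(y,1/k)$. Hence $z\in G(y,1/k)\subset G(d,2/k)$.

By Claim 2, $-d\in K(C,z)$ and $f^+(z,-d)\ge1$. ∎

**Proof of Theorem 1.1.** [Necessity]. If $\bar x$ is a global maximum, so is every $x\in\Lambda$. All the quotients defining $f^+(x,v)$ are then nonpositive.

[Sufficiency]. Suppose $A\ne\emptyset$. This set is open in the connected set $C$ and does not contain $\bar x$, so it is not closed. Thus $L$ is a nonempty complete metric space. Apply Proposition 1.6 to
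$$p(z,d):=\delta_E^\circ\big((z,\alpha),(d,-1)\big),$$
whose zeros in $d$ form the nonempty set $D(z)$. By Baire's theorem we obtain $z\in\Lambda$ and $v\in K(C,z)$ with $f^+(z,v)\ge1$. So (2) fails. ∎

**Proof of Corollary 1.2.** [Necessity]. Let $x$ be a global maximum and $v\in K(C,x)$. The Lipschitz property gives $f(x+t_kv)\le f(x)+o(t_k)$ for some $t_k\downarrow0$. Hence $f^\circ(x,-v)\ge0$, which is the inequality in (3). If $f$ is regular at $x$, we also get $f^\circ(x,v)=f'(x,v)\le0$, which gives (1).

[Sufficiency]. Since (1) implies (3), it is enough to consider (3). If $A\ne\emptyset$, then $L\ne\emptyset$ as above. By (4), Proposition 1.6 applies to
$$p(z,d):=\max\{\delta_C^\circ(z,d),\ f^\circ(z,d)+1\}.$$
Each $p(z,\cdot)$ has a zero, obtained by rescaling the direction in the assumption. We get $z\in\Lambda$ and $d$ with $-d\in K(C,z)$ and $f^\circ(z,d)\le-1$. Then $\langle s,-d\rangle\ge1$ for all $s\in\partial f(z)$, so (3) fails. ∎

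## 2. Showing that the assumption on the space is needed

Call a pair of families $(e_\gamma)_{\gamma<\omega_1}$ in $X$ and $(\psi_\beta)_{\beta<\omega_1}$ in $X^*$ a *long summing system* if
$$\psi_\beta(e_\gamma)=1\ \text{ for }\beta\le\gamma,\qquad \psi_\beta(e_\gamma)=0\ \text{ for }\beta>\gamma. \tag{7}$$
In $\ell_1(\omega_1)$, the unit vectors and the indicators of the tails $[\beta,\omega_1)$ form such a system. By the Hahn–Banach theorem there is one in every space containing a copy of $\ell_1(\omega_1)$, for instance in $\ell_\infty$ and in $L^\infty[0,1]$.

**Theorem 2.1.** *Suppose that $X$ has a long summing system. Then there are a closed, bounded, connected set $C\subset X$ and $f\in X^*$ such that $f(C)=[-1,0]$ and, at every $x\in C$ with $f(x)>-1$:*

*(i) there is $d\in T(C,x)$ with $f(d)=-1$;*

*(ii) $f(v)\le0$ for all $v\in K(C,x)$.*

*Hence (QC) and (2) hold at every level $\alpha\in(-1,0)$, although none of these levels is maximal.*

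The use of discrete coordinates below is inspired by Erdős's example [9].

**Proof.** Property (7) is preserved when we pass to an uncountable set of indices and renumber it increasingly. So we may assume that all $\|e_\gamma\|$ and $\|\psi_\beta\|$ are at most some $M$.

Let $X_0$ be the closed linear span of the $e_\gamma$. For $v\in X_0$, the function $\beta\mapsto\psi_\beta(v)$ is the uniform limit of a sequence of linear combinations of indicators of the clopen intervals $[0,\gamma]$. Therefore
$$\beta\mapsto\psi_\beta(v)\ \text{ is continuous on }[0,\omega_1)\text{ and vanishes for all large }\beta. \tag{8}$$

Let $\Omega$ consist of $0$ and the countable limit ordinals. Every $\beta<\omega_1$ can be written uniquely as $\lambda+n$ with $\lambda\in\Omega$ and $n\ge0$ an integer. Put
$$u_\beta:=\psi_\beta-\psi_{\beta+1},\qquad \chi_\lambda:=\psi_{\lambda+1}-\psi_{\lambda+\omega}.$$
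Then $u_\beta(e_\gamma)$ is $1$ if $\gamma=\beta$ and $0$ otherwise. Likewise $\chi_\lambda(e_\gamma)$ is $1$ if $\lambda<\gamma<\lambda+\omega$ and $0$ otherwise.

The closed convex cone $Q:=\{x\in X_0:\|x\|\le M\psi_0(x)\}$ contains every $e_\gamma$. Let $S$ be the set of $x\in Q$ such that, for all $\lambda\in\Omega$ and $n\ge1$,
$$u_\lambda(x)\ge0,\qquad u_{\lambda+n}(x)\in2^{-n}\mathbb Z,\qquad \chi_\lambda(x)=u_\lambda(x)^2. \tag{9}$$
Define
$$C:=\{x\in S:\psi_0(x)\le1\}\cup\{x\in Q:\psi_0(x)=1\},\qquad f:=-\psi_0 .$$
The set $C$ is closed and bounded, it contains $0$ and $e_0$, and $f(C)\subset[-1,0]$. Near any of its points with $f>-1$ it coincides with $S$. So (i) and (ii) follow from the next two claims.

*Claim 1: for each $x\in S$ there is $\lambda\in\Omega$ with $e_\lambda\in T(S,x)$.* By (8), we can choose $\lambda\in\Omega$ with $u_\lambda(x)=0$. For $y\in S$ and $t>0$, write
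$$2tu_\lambda(y)+t^2=\sum_{n\ge1}k_n2^{-n}$$
with nonnegative integers $k_n$. The point
$$y+te_\lambda+\sum_{n\ge1}k_n2^{-n}e_{\lambda+n}$$
lies in $Q$ and satisfies (9). Hence $\delta_S(y+te_\lambda)/t\le M(2u_\lambda(y)+t)$. The right side tends to $0$ as $y\to x$ in $S$ and $t\downarrow0$.

*Claim 2: $\psi_0(v)\ge0$ for all $x\in S$ and $v\in K(S,x)$.* Let $x+t_kv_k\in S$ with $t_k\downarrow0$ and $v_k\to v$. Then $v\in X_0$. Fix $\lambda\in\Omega$.

For $n\ge1$, the values of $u_{\lambda+n}$ on $S$ form a discrete set, so $u_{\lambda+n}(v)=0$. Thus $\psi_{\lambda+n}(v)=\psi_{\lambda+1}(v)$ for all $n\ge1$, and (8) gives $\chi_\lambda(v)=0$.

Taking difference quotients in the last relation of (9), we obtain $2u_\lambda(x)u_\lambda(v)=\chi_\lambda(v)=0$. If $u_\lambda(x)>0$, this gives $u_\lambda(v)=0$. If $u_\lambda(x)=0$, the first relation of (9) gives $u_\lambda(v)\ge0$.

We have shown that $\psi_{\beta+1}(v)\le\psi_\beta(v)$ for every $\beta<\omega_1$. By continuity and transfinite induction, $\psi_\beta(v)\le\psi_0(v)$ for all $\beta$. The left side vanishes for large $\beta$, which proves the claim.

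*Claim 3: $C$ is connected.* Otherwise $C$ is the union of two disjoint nonempty closed sets. One of them contains the convex set $\{x\in Q:\psi_0(x)=1\}$. Let $F$ be the other. It is complete and open in $C$, and $f>-1$ on $F$. Ekeland's principle gives $x\in F$ with
$$f(y)\ge f(x)-\frac{\|y-x\|}{2M}\quad\text{for all }y\in F .$$
By Claim 1, $F$ contains points $x+te_\lambda+o(t)$ as $t\downarrow0$. Substituting them gives $-1\ge-\|e_\lambda\|/(2M)\ge-1/2$, a contradiction.

Finally, $f(C)=[-1,0]$ by connectedness, and (i) implies (QC) by (4). ∎

Theorems 1.1 and 2.1 together settle the question for the following class, introduced by Kubiś [15]. A *projectional skeleton* on $X$ is a family $(P_i)_{i\in I}$ of bounded projections, indexed by a directed partially ordered set, such that:

- the ranges $P_iX$ are separable and cover $X$;
- $P_iP_j=P_jP_i=P_i$ whenever $i\le j$;
- each increasing sequence $(i_n)$ has a supremum $i$, and $P_iX=\overline{\bigcup_nP_{i_n}X}$.

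All WLD spaces, all spaces $L^1(\mu)$, all duals of Asplund spaces and all spaces of continuous functions on compact ordinal intervals have one (see [13, 15]). We use the result of [15] that $X$ is WLD if it has a projectional skeleton with $\bigcup_iP_i^*X^*=X^*$.

**Theorem 2.2.** *For a Banach space $X$ with a projectional skeleton, the following are equivalent.*

*(a) $X$ is WLD.*

*(b) For every closed connected $C\subset X$, every continuous $f:C\to\mathbb R$ and every $\bar x\in C$ satisfying (QC), condition (2) is necessary and sufficient for $\bar x$ to be a global maximum.*

*(c) The statement in (b) holds whenever, in addition, $C$ is bounded and $f\in X^*$.*

**Proof.** Theorem 1.1 gives (a)⇒(b), and (b)⇒(c) is trivial. Suppose that $X$ is not WLD, and choose $\varphi\in X^*\setminus\bigcup_iP_i^*X^*$. Note that every countable subset of $I$ has an upper bound.

We define $i_\beta$, $\psi_\beta$ and $e_\beta$ by recursion on $\beta<\omega_1$. Choose $i_\beta$ so that $i_\gamma\le i_\beta$ and $e_\gamma\in P_{i_\beta}X$ for all $\gamma<\beta$. The functional $\psi_\beta:=\varphi-P_{i_\beta}^*\varphi$ is nonzero, so there is $e_\beta\in\ker P_{i_\beta}$ with $\varphi(e_\beta)=1$.

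If $\gamma<\beta$, then $P_{i_\beta}e_\gamma=e_\gamma$, so $\psi_\beta(e_\gamma)=0$. If $\beta\le\gamma$, then $P_{i_\beta}e_\gamma=P_{i_\beta}P_{i_\gamma}e_\gamma=0$, so $\psi_\beta(e_\gamma)=1$. Thus (7) holds, and (c) fails by Theorem 2.1. ∎

**Remark 2.3.** These results do not decide the validity of (b) in a space that is not WLD and has no long summing system. By the proof above, such a space has no projectional skeleton.

## 3. Returning to convex feasible sets

When $C$ is convex, no assumption on the Banach space is needed, and it suffices to test lower derivatives along segments. The same argument covers continuous functions that are tangentially convex at the points of $\Lambda$, without being Lipschitz or regular.

**Theorem 3.1.** *Let $X$ be any Banach space, $C$ closed and convex, and $f:C\to\mathbb R$ continuous. Assume that at each $x\in\Lambda$ at least one of the following holds:*

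*(i) $D(x)\neq\emptyset$;*

*(ii) the function $c\mapsto f'(x,c-x)$ is defined, finite and convex on $C$, and is negative at some $c_x\in C$.*

*Then $\bar x$ is a global maximum of $f$ on $C$ if and only if*
$$\liminf_{t\downarrow0}\frac{f(x+t(c-x))-f(x)}{t}\le0\quad\text{for all }x\in\Lambda\text{ and }c\in C. \tag{10}$$

**Proof.** [Necessity]. If $\bar x$ is a global maximum, all the quotients in (10) are nonpositive.

[Sufficiency]. Let $F:=\{x\in C:f(x)\le\alpha\}$ and fix $c\in C$.

*Claim 1: $c-x\in K(F,x)$ for every $x\in F$.* If $f(x)<\alpha$, this follows from continuity. So let $x\in\Lambda$ and $0<\theta<1$.

In case (i), take $d\in D(x)$. By (10) there are $t_k\downarrow0$ such that $y_k:=x+t_k(c-x)$ satisfies $f(y_k)\le\alpha+o(t_k)$. Since $(y_k,f(y_k))\to(x,\alpha)$ in $E$, there are $d_k\to d$ with $y_k+\theta t_kd_k\in C$ and
$$f(y_k+\theta t_kd_k)\le f(y_k)-\theta t_k+o(t_k).$$
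The right side is less than $\alpha$ for large $k$. Hence $c-x+\theta d\in K(F,x)$.

In case (ii), put $c_\theta:=(1-\theta)c+\theta c_x$. Convexity and (10) give $f'(x,c_\theta-x)<0$, so $c_\theta-x\in K(F,x)$.

As $K(F,x)$ is closed, letting $\theta\downarrow0$ proves the claim in both cases.

*Claim 2: $c\in F$.* We minimize the distance to $c$ approximately, as in [11] (compare also [3]). Ekeland's principle gives $x\in F$ with
$$\|y-c\|\ge\|x-c\|-\tfrac12\|y-x\|\quad\text{for all }y\in F .$$
By Claim 1 we may substitute $y=x+t_k(c-x)+o(t_k)$ with $t_k\downarrow0$. This gives $\tfrac12t_k\|x-c\|\le o(t_k)$, so $c=x\in F$.

Since $c\in C$ was arbitrary, $\bar x$ is a global maximum. ∎
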